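# A Pointwise Proof of the Efficiency Certificate for Deep Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) can badly under-estimate a rare-event probability when the event is known only through a black box. Arief et al. (2021b) guard against this by learning an outer approximation of a monotone rare-event set and sampling around its dominating points. Their main theorem gives this procedure a relaxed efficiency certificate. We prove the theorem from one deterministic chain of inequalities, which shows that no simulation run can exceed a polynomial multiple of its own mean. The chain replaces the partition of the rare-event set and the separate estimates of the first two moments. It also reduces the sample-size bound to at most its square root, up to a factor depending only on the dimension. In addition, we give a short proof of the accompanying bound on the conservativeness of the learned set.

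## 1. Introduction

Efficiency proofs in rare-event simulation usually have two halves. One bounds the second moment of the estimator from above, and the other bounds the target probability from below. Both quantities are exponentially small, and the proof ends by matching their exponents. This is the established route for mixtures of exponential tilts (Sadowsky and Bucklew 1990, Juneja and Shahabuddin 2006).

This paper shows that for monotone rare-event sets the two halves can be replaced by a single comparison. We compare the output of one run directly with the input density on a small box inside the set.

### 1.1. Motivation

Deep Probabilistic Accelerated Evaluation (Deep-PrAE) was introduced by Arief et al. (2021a) for Gaussian inputs, with the safety testing of autonomous systems in mind. Arief et al. (2021b), cited below as [A], extend it to light-tailed inputs. The main result is Theorem 3 of [A]. It says that, with a polynomial simulation budget, the estimate is unlikely to fall appreciably below the true probability. Its proof passes through an efficiency theorem for mixture IS, two propositions on biased estimators and a corollary on set learning. A guarantee meant for safety assessment is more useful when it can be checked at a glance and its constants are explicit.

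### 1.2. Overview of the Proof

The argument has two ingredients.

1. **A pointwise bound.** On a suitably small box inside the learned set, the input density is at least a fixed multiple of every possible output $Z$. Integrating over the box gives $Z\le K\,\tilde E[Z]$, with $K$ polynomial in the rarity parameter.
2. **Containment.** The learned set contains the true one, so $\tilde E[Z]$ is at least the target probability.

Chebyshev's inequality then gives the theorem. No result of [A] is used.

Section 2 states the pointwise bound and relates it to earlier proofs. Section 3 presents the guarantees for Deep-PrAE, and Section 4 discusses their scope. The proofs are in Appendix A, where Sections A.1 and A.2 form the whole proof of the main theorem. Appendix B contains examples.

## 2. Efficiency of Mixture Importance Sampling

Let $X$ have density $f$ on $\mathbb R^d$, with $d$ fixed. The target is $\mu=P(X\in\mathcal S_\gamma)$, where $\mathcal S_\gamma\subset\mathbb R^d_+$ and $\gamma\to\infty$ is a rarity parameter. All sets are Borel, and inequalities between vectors are coordinatewise.

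### 2.1. Efficiency Certificates

As in [A], we work in the large deviations regime, where $\mu$ decays at least exponentially in $\gamma$. We call a quantity *polynomial* if it is bounded above by a polynomial in $\gamma$. In this regime it is then also bounded by a polynomial in $\log(1/\mu)$.

**Definition 1 (Certificates).** An estimator $\hat\mu$ has an *efficiency certificate* if, for given $\epsilon,\delta\in(0,1)$, a polynomial number of samples achieves $P(|\hat\mu-\mu|>\epsilon\mu)\le\delta$. It has an *upper-bound relaxed efficiency certificate* if a polynomial number of samples achieves $P(\hat\mu<(1-\epsilon)\mu)\le\delta$.

### 2.2. Dominating Points and the Pointwise Bound

Put $\lambda(s)=\log Ee^{s^TX}$ and $I(a)=\sup_s\{s^Ta-\lambda(s)\}$. The *tilt* $s_a$ of a point $a$ is a maximizer in this supremum, so that

$$I(a)=s_a^Ta-\lambda(s_a).\tag{1}$$

Assumption 1 of [A] asks that $\lambda$ be closed, finite near $0$, steep, and strictly convex and differentiable in the interior of its domain. This makes the tilt exist uniquely in the interior of the domain of $I$. Our proof of the main theorem uses only the defining identity (1).

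**Definition 2 (Covering set).** A finite set $A\subset\mathcal C$ of points having tilts *covers* $\mathcal C$ if every $x\in\mathcal C$ satisfies $s_a^T(x-a)\ge0$ for some $a\in A$.

A *dominating set* is a minimal covering set. We will not need minimality.

**Definition 3 (Orthogonal monotonicity).** A set $\mathcal C\subset\mathbb R^d_+$ is *orthogonally monotone* if $x\in\mathcal C$ and $y\ge x$ imply $y\in\mathcal C$.

The following is Assumption 2 of [A], without its requirement that $I(a^*)>0$.

**Assumption 1.** The set $\mathcal C=\mathcal C_\gamma$ satisfies the following conditions.

1. It is orthogonally monotone.
2. The minimum of $I$ over $\mathcal C$ is attained at a point $a^*$ with tilt $s^*$.
3. Each coordinate $s_i^*$ is polynomial.
4. There are a constant $\eta>0$ and a number $c=c_\gamma>0$, with $1/c$ polynomial, such that $f(y)e^{s^{*T}y-\lambda(s^*)}\ge c$ whenever $a^*\le y\le a^*+\eta\mathbf 1$.

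Take a covering set $A$ and positive weights $\alpha_a$ that sum to one. Mixture IS draws from the density $fw$ and outputs $Z$, where

$$w(x)=\sum_{a\in A}\alpha_ae^{s_a^Tx-\lambda(s_a)},\qquad Z(x)=\frac{\mathbb 1(x\in\mathcal C)}{w(x)}.\tag{2}$$

We write $\tilde P$ and $\tilde E$ for probability and expectation under $fw$. Cancelling $w$ shows that $\tilde E[Z]=\nu:=P(X\in\mathcal C)$.

**Theorem 1 (Pointwise bound for mixture IS).** *Let $\mathcal C$ satisfy Assumption 1 and let $A$ cover $\mathcal C$. Set*

$$\alpha=\min_{a\in A}\alpha_a,\qquad b_i=\max\{s_i^*,1/\eta\},\qquad K=\frac{e^d\,b_1\cdots b_d}{\alpha c}.$$

*Then*

$$0\le Z(x)\le K\nu\quad\text{for every }x.\tag{3}$$

*Consequently $\tilde E[Z^2]\le K\nu^2$, and the average $\hat\nu_n$ of $n$ independent runs satisfies*

$$\tilde P(|\hat\nu_n-\nu|>\epsilon\nu)\le\frac K{n\epsilon^2}.\tag{4}$$

The number $K$ is polynomial whenever $1/\alpha$ is. In particular, constant weights give the efficiency certificate, which is Theorem 1 of [A]. That theorem also records a partition of $\mathcal C$, which we do not use. To obtain it, put each $a\in A$ in its own cell and assign every other point to the first $a$ that covers it.

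### 2.3. Existing Proofs

The closest proof is the one in [A]. It partitions $\mathcal C$ and bounds the second moment cell by cell. It then bounds $\nu$ from below by evaluating an exponential integral over the fixed cube $[a^*,a^*+\eta\mathbf 1]$. Along the way it deduces $s^*\ge0$ from monotonicity and treats vanishing coordinates separately. Combining the two estimates gives

$$\frac{\tilde E[Z^2]}{\nu^2}\le\frac1{c^2}\Big(\sum_{a\in A}\frac1{\alpha_a^2}\Big)\prod_{i=1}^d\Big(\frac{s_i^*}{1-e^{-\eta s_i^*}}\Big)^2.\tag{5}$$

We instead shrink the cube until the tilt costs at most a constant factor on it. Then only a constant has to be integrated, and the signs of the $s_i^*$ do not matter. Arguing at a single point $x$ removes the partition.

The shorter argument also gives a better bound. Since $s/(1-e^{-\eta s})\ge\max\{s,1/\eta\}$ for $s\ge0$, the right side of (5) is at least $(K/e^d)^2$. With $m$ equal weights, (5) grows like $m^3$, whereas $K$ is linear in $m$, the dependence announced in the text of [A]. Example 1 in Appendix B shows that the order of $K$ in $\gamma$ can be attained.

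Two related proofs concern other settings. Bai et al. (2022) treat Gaussian inputs and piecewise linear predictors through asymptotics for the probabilities of polytopes. Bai et al. (2021, Proposition 1) work in the Gärtner–Ellis regime and bound the second moment cell by cell.

The individual ideas in our proof have precedents. Bounding the likelihood ratio on the half-space of a dominating point goes back to Sadowsky and Bucklew (1990). Using monotonicity to place a box above $a^*$ is due to [A]. Controlling the variance through a uniform bound on the output appears in Karp and Luby (1983) and Owen et al. (2019) for unions of events, and in Hult and Svensson (2012) for heavy-tailed sums. Our contribution is to join these into the single chain that proves (3).

## 3. Guarantees for Deep-PrAE

We first describe the procedure and state the main theorem (Section 3.1). We then turn to the size of the learned set (Section 3.2).

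### 3.1. Procedure and Efficiency Guarantee

The following is Algorithm 1 of [A].

**Stage 1 (Set learning).** Label $n_1$ points of $\mathbb R^d_+$ by membership in $\mathcal S_\gamma$, and let $T_0$ consist of those outside it. Train a real-valued classifier $\hat g$, and define

$$\mathcal H=\bigcup_{z\in T_0}[0,z],\qquad \hat\kappa=\inf_{x\in\mathbb R^d_+\setminus\mathcal H}\hat g(x),\qquad \overline{\mathcal S}=\{x\in\mathbb R^d_+:\hat g(x)\ge\hat\kappa\}.$$

Equivalently, $\hat\kappa$ is the largest $\kappa$ for which $\{x\in\mathbb R_+^d:\hat g(x)<\kappa\}\subset\mathcal H$.

**Stage 2 (Mixture IS).** Begin with $A=\emptyset$. As long as the set

$$\{x\in\overline{\mathcal S}:\ s_a^T(x-a)<0\text{ for all }a\in A\}\tag{6}$$

is nonempty, add to $A$ a minimizer of $I$ over it. Let $m$ be the final size of $A$. Return the average $\hat\mu$ of $n_2$ independent runs of (2), with $\mathcal C=\overline{\mathcal S}$ and $\alpha_a=1/m$.

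As in [A], the procedure presupposes that these minimizers exist and have tilts. Theorem 3 of [A] imposes on $\overline{\mathcal S}$ the conditions of its Theorem 1, in which the weights are constants and hence $m$ is bounded. We allow $m$ to be polynomial. Conditions on the random set $\overline{\mathcal S}$ are meant almost surely, with nonrandom polynomial bounds.

**Theorem 2 (Relaxed efficiency certificate; Theorem 3 of [A]).** *Let $\mathcal S_\gamma$ be orthogonally monotone, and let $\overline{\mathcal S}$ satisfy Assumption 1 with $m$ polynomial. For any $n_1$, conditionally on the outcome $D$ of Stage 1,*

$$P\big(\hat\mu<(1-\epsilon)\mu\mid D\big)\le\frac K{n_2\epsilon^2},\qquad K=\frac{m\,e^d\,b_1\cdots b_d}{c}.\tag{7}$$

*In particular, Deep-PrAE has the upper-bound relaxed efficiency certificate with a constant number of Stage 1 samples.*

The Stage 1 points need not be independent, and the classifier is arbitrary. The lower-bound certificate of [A] follows in the same way. There the learned set lies inside $\mathcal S_\gamma$, so $\nu\le\mu$ and (4) bounds $P(\hat\mu>(1+\epsilon)\mu\mid D)$.

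For the classifiers used in [A], the condition on $m$ is automatic once the architecture is fixed.

**Proposition 1 (Number of mixture components).** *Let $\lambda$ satisfy the regularity conditions listed after (1). If $\overline{\mathcal S}$ is a union of $J$ convex sets, then the search in Stage 2 stops with $m\le J$. In particular, $m\le2^N$ if $\hat g$ is an increasing function of the output of a ReLU network with $N$ ReLU units.*

### 3.2. Conservativeness

The second guarantee in [A] bounds the false positive rate of $\overline{\mathcal S}$. It is not needed for Theorem 2, but its proof can also be simplified.

Let $\mathcal F$ be a class of two-output networks $\phi=(\phi_0,\phi_1)$ with scores $g_\phi=\phi_1-\phi_0$. Draw the Stage 1 points independently from a density $q$. For a loss $\ell\ge0$, let

$$R(\phi)=E_q\,\ell\big(\phi(X),\mathbb 1(X\in\mathcal S_\gamma)\big),$$

and let $R_{n_1}$ be its empirical version. Let $\phi^*$ and $\hat\phi$ minimize $R$ and $R_{n_1}$ over $\mathcal F$, with scores $g^*$ and $\hat g$. Finally, put $\kappa^*=\inf_{\mathcal S_\gamma}g^*$ and $\Delta=\sup_{\mathcal F}|R_{n_1}-R|$.

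**Theorem 3 (Conservativeness; Theorem 4 of [A]).** *Let $\mathcal S_\gamma$ be orthogonally monotone. Suppose that the safe region $\mathbb R^d_+\setminus\mathcal S_\gamma$ lies in $[0,M]^d$ and that $q\ge q_l>0$ on it. Let $h$ be a function such that $g_\phi(x)\ge\kappa$ implies $\ell(\phi(x),0)\ge h(\kappa)>0$ for all $\phi\in\mathcal F$. Set*

$$\Lambda=\log\frac{n_1q_lM^d}{\delta},\qquad t=3\Big(\frac{\Lambda}{n_1q_l}\Big)^{1/d},$$

*and assume $\Lambda\ge(2/3)^d$. Then, with probability at least $1-\delta$,*

$$P_q\big(X\in\overline{\mathcal S}\setminus\mathcal S_\gamma\big)\le\frac{R(\phi^*)+2\Delta}{h\big(\kappa^*-t\sqrt d\,\mathrm{Lip}(g^*)-\|\hat g-g^*\|_\infty\big)}.$$

Two conditions here are absent from the statement in [A], although its proof relies on them: the sampling density must cover the safe region, and $\Lambda$ must not be too small. Example 2 in Appendix B shows that the statement fails if either is dropped.

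The proof in [A] cuts the domain into columns, selects a nearly extremal point in each, and compares three nested shrinkings of the safe region. We replace this construction with one grid of cubes, a familiar device in set estimation. The closing comparison of risks follows [A].

## 4. Discussion and Future Work

The certificate for Deep-PrAE reduces to the fact that $Z/(K\nu)$ lies in $[0,1]$ and has mean $1/K$. This fact gives more than a variance bound. An average of $n$ independent $[0,1]$-valued variables with mean $\theta$ falls below $(1-\epsilon)\theta$ with probability at most $e^{-n\theta\epsilon^2/2}$ (McDiarmid 1998, Theorem 2.3). Hence the right side of (7) may be replaced by $\exp\{-n_2\epsilon^2/(2K)\}$, and $n_2\ge2K\epsilon^{-2}\log(1/\delta)$ runs suffice.

Like [A], we assume that the learned set is itself monotone, which training does not ensure. The proof uses this only to place one small box inside that set. It would be useful to verify this inclusion for a trained network by mixed integer programming, since (7) would then hold without global monotonicity of the classifier.

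## References

Arief M, Huang Z, Kumar GKS, Bai Y, He S, Ding W, Lam H, Zhao D (2021a) Deep probabilistic accelerated evaluation: A robust certifiable rare-event simulation methodology for black-box safety-critical systems. *AISTATS*, 595–603.

[A] Arief M, Bai Y, Ding W, He S, Huang Z, Lam H, Zhao D (2021b) Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.

Bai Y, Huang Z, Lam H, Zhao D (2021) Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

Bai Y, Huang Z, Lam H, Zhao D (2022) Rare-event simulation for neural network and random forest predictors. *ACM Trans. Model. Comput. Simul.* 32(3). arXiv:2010.04890.

Hult H, Svensson J (2012) On importance sampling with mixtures for random walks with heavy tails. *ACM Trans. Model. Comput. Simul.* 22(2).

Juneja S, Shahabuddin P (2006) Rare-event simulation techniques: An introduction and recent advances. *Handbooks in Operations Research and Management Science* 13:291–350.

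Karp RM, Luby M (1983) Monte-Carlo algorithms for enumeration and reliability problems. *24th Symposium on Foundations of Computer Science*, 56–64.

McDiarmid C (1998) Concentration. *Probabilistic Methods for Algorithmic Discrete Mathematics*, 195–248 (Springer).

Owen AB, Maximov Y, Chertkov M (2019) Importance sampling the union of rare events with an application to power systems analysis. *Electronic Journal of Statistics* 13(1):231–254.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Sadowsky JS, Bucklew JA (1990) On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* 36(3):579–588.

## Appendix A. Proofs

### A.1. Proof of the Pointwise Bound

*Proof of Theorem 1.* Let $Q=\prod_{i=1}^d[a_i^*,a_i^*+1/b_i]$. Then $Q\subset\mathcal C$ by monotonicity, and $Q\subset[a^*,a^*+\eta\mathbf 1]$ because $b_i\ge1/\eta$.

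Since $Z$ vanishes off $\mathcal C$, fix $x\in\mathcal C$ and choose $a\in A$ with $s_a^T(x-a)\ge0$. For every $y\in Q$,

$$\alpha Z(x)\ \le\ e^{\lambda(s_a)-s_a^Tx}\ \le\ e^{-I(a)}\ \le\ e^{-I(a^*)}\ \le\ e^{d}\,e^{\lambda(s^*)-s^{*T}y}\ \le\ \frac{e^d}{c}\,f(y).$$

The five steps use, in order:

1. the term of $w(x)$ indexed by $a$;
2. identity (1) and the choice of $a$;
3. the minimality of $a^*$, since $a\in\mathcal C$;
4. identity (1) and $s_i^*(y_i-a_i^*)\le1$ for each $i$;
5. part 4 of Assumption 1.

Integrating over $y\in Q$ gives

$$\frac{\alpha Z(x)}{b_1\cdots b_d}\le\frac{e^d}{c}P(X\in Q)\le\frac{e^d}{c}\,\nu.$$

This is (3), and it shows that $\nu>0$. Hence $\tilde E[Z^2]\le K\nu\,\tilde E[Z]=K\nu^2$, and (4) follows from Chebyshev's inequality. ∎

### A.2. Proof of the Relaxed Efficiency Certificate

*Proof of Theorem 2.* By monotonicity, no point of $\mathcal S_\gamma$ lies below a point of $T_0$. So every $x\in\mathcal S_\gamma$ is outside $\mathcal H$ and satisfies $\hat g(x)\ge\hat\kappa$. Thus $\mathcal S_\gamma\subset\overline{\mathcal S}$, and given $D$ we have $\nu:=P(X\in\overline{\mathcal S})\ge\mu$.

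The search stops when (6) is empty, which says that $A$ covers $\overline{\mathcal S}$. Since $\hat\mu<(1-\epsilon)\mu$ implies $\hat\mu<(1-\epsilon)\nu$, inequality (4) with $\alpha=1/m$ gives (7).

Finally, $m$, $1/c$ and the $b_i$ are polynomial, so a polynomial $n_2$ makes the right side of (7) at most $\delta$. Averaging over $D$ gives the certificate. ∎

### A.3. Proofs of the Supplementary Results

*Proof of Proposition 1.* Under the regularity conditions, $I$ is differentiable at each point $a$ having a tilt, and $\nabla I(a)=s_a$ (Rockafellar 1970, Theorems 26.1 and 26.5).

Suppose the search selects a point $a$ in the convex piece $C$, and let $y\in C$. The earlier cuts in (6) are strict, so $a+\tau(y-a)$ is feasible for small $\tau>0$. Minimality of $a$ gives $s_a^T(y-a)\ge0$. The new cut therefore removes all of $C$, and each piece supplies at most one point.

For a ReLU network, each of the at most $2^N$ activation patterns defines a convex region on which the network is affine. The set $\overline{\mathcal S}$ meets each such region in a convex set. ∎

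*Proof of Theorem 3.* Put $r=t/2$ and $u=n_1q_lr^d=(3/2)^d\Lambda$, so that $u\ge\max\{1,\Lambda\}$. Consider the cubes of the grid $r\mathbb Z^d$ that lie in the safe region. By volume, there are at most $(M/r)^d=\delta e^\Lambda/u$ of them. Each contains no sample with probability at most $e^{-u}$. So with probability at least $1-\delta$, all of them contain a point of $T_0$. We work on this event.

Let $x\in\mathbb R^d_+$. If $x+t\mathbf 1\notin\mathcal S_\gamma$, then the box $[x,x+t\mathbf 1]$ is safe by monotonicity. It has side $2r$, so it contains a grid cube and hence a point of $T_0$. This gives $x\in\mathcal H$.

Every $x\notin\mathcal H$ therefore has $x+t\mathbf 1\in\mathcal S_\gamma$, and so

$$\hat g(x)\ge\kappa_0:=\kappa^*-t\sqrt d\,\mathrm{Lip}(g^*)-\|\hat g-g^*\|_\infty.$$

Thus $\hat\kappa\ge\kappa_0$, and $\hat\phi$ has loss at least $h(\kappa_0)$ on $\overline{\mathcal S}\setminus\mathcal S_\gamma$. Consequently,

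$$h(\kappa_0)\,P_q\big(X\in\overline{\mathcal S}\setminus\mathcal S_\gamma\big)\le R(\hat\phi)\le R_{n_1}(\phi^*)+\Delta\le R(\phi^*)+2\Delta.\qquad∎$$

## Appendix B. Examples

**Example 1 (Gaussian orthant).** Let $X$ be standard Gaussian and let $\mathcal C=[\gamma,\infty)^d$ with $\gamma\ge1$. Then $a^*=s^*=\gamma\mathbf 1$, and $\{a^*\}$ covers $\mathcal C$. We may take $\eta=1$ and $c=(2\pi e)^{-d/2}$. So $K$ has order $\gamma^d$, while (5) has order $\gamma^{2d}$. Writing $\bar\Phi$ for the standard normal tail, the exact ratio is

$$\frac{\tilde E[Z^2]}{\nu^2}=\Big(\frac{e^{\gamma^2}\bar\Phi(2\gamma)}{\bar\Phi(\gamma)^2}\Big)^d\sim\big(\gamma\sqrt{\pi/2}\big)^d,$$

which has the same order as $K$.

**Example 2 (The two explicit conditions in Theorem 3).** Take $d=M=1$ and $q$ uniform on $[0,1]$. Let $\mathcal F$ contain a single network with score $g$. Use the cross-entropy loss, with $h(\kappa)=\log(1+e^\kappa)$.

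*The density must cover the safe region.* Let $\mathcal S_\gamma=[3,\infty)$, $g(x)=\max\{x-1,0\}$ and $q_l=1$. Then $\hat\kappa=0$, so the false positive rate is $1$. As $n_1\to\infty$, the claimed bound tends to $\log2/\log(1+e^2)<1$.

*The number $\Lambda$ must not be too small.* Let $\mathcal S_\gamma=[1/2,\infty)$, $g(x)=B(x-1/2)$ and $q_l=\delta/n_1$, so that $\Lambda=t=0$. The false positive rate is almost surely positive and does not depend on $B>0$. The claimed bound tends to $0$ almost surely as $B\to\infty$.

**Remark (Range of $\Lambda$).** No case proved in [A] is lost. The failure probability obtained there is $(3M/t)^{d-1}e^{-\Lambda}$, which is at most $\delta$ exactly when $\delta e^\Lambda\Lambda^{d-1}\ge1$. For $d\ge2$ this forces $\Lambda>4/9\ge(2/3)^d$.

For $d=1$ the condition reads $\Lambda\ge\log(1/\delta)$, and one interval can replace the grid. The proof needs a sample only in the last stretch of length $t$ of the safe interval, and needs none if that interval is shorter than $t$. The stretch is missed with probability at most $e^{-3\Lambda}\le\delta$.
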